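# The Exact Regret of Using Likelihood Evaluation Points as Posterior Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

In no-regret approximate inference, an algorithm draws parameters from its current posterior approximation and evaluates a noisy log-likelihood at them. We ask how close these points can be, jointly, to an independent sample from the true posterior. Let $J_T^*$ be the minimax Kullback-Leibler (KL) divergence between $T$ evaluation points and such a sample, and let $R_T^*$ be the usual minimax cumulative KL regret. For Gaussian noise with standard deviation $\sigma$, we prove

$$J_T^*=\big((1-1/\sigma)_+^2+o(1)\big)R_T^*+O(\log T).$$

This holds for every class of log-likelihoods inside a ball of a standard reproducing kernel Hilbert space, convex or not. The factor does not depend on the class, the kernel, the prior or the dimension. For the squared-exponential kernel, $J_T^*$ is bounded if and only if $\sigma\le1$, and we find its exact asymptotics for every $\sigma>1$. The optimal algorithm shrinks the evaluations towards a surrogate and reuses the remaining noise as Monte Carlo randomness.

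## 1 INTRODUCTION

When a likelihood is expensive and noisy, one would like every evaluation to serve two purposes. It should teach us about the posterior, and its location should be usable as a posterior sample. Oliveira et al. (2021) formulated inference along these lines. Their KL-UCB algorithm draws evaluation points from a Gaussian process (GP) approximation of the posterior, and its regret adds up the KL divergences of these approximations from the truth.

That regret measures each approximation given everything the algorithm has seen. A user who computes Monte Carlo averages depends only on the joint law of the points. The two criteria differ, because an estimation error that is random and has the right size looks like sampling variability. It is therefore not clear from the usual regret how good the points can be as a sample.

In this paper, we answer this question to first order at every noise level. For a local information gain $\Gamma_T$ of the class of log-likelihoods, the best usual regret is $\sigma^2\Gamma_T$, and the best divergence from an independent posterior sample is $(\sigma-1)_+^2\Gamma_T$. Thus sampling absorbs exactly one unit of the noise's standard deviation. The lower bound covers all adaptive algorithms, and the upper bound uses $O(\log T)$ batches. Neither requires knowing how fast $\Gamma_T$ grows, so the result covers sparse, additive and other structured classes as well as norm balls.

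## 2 RELATED WORK

GP surrogates for noisy likelihoods were developed by Gutmann and Corander (2016) and Järvenpää et al. (2021), among others. The closest work is Oliveira et al. (2021), who bound the cumulative KL regret by $O(\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain. The same regret is studied in KL-regularised bandits. Zhao et al. (2025) prove logarithmic bounds in terms of eluder dimension and metric entropy. For $K$ arms, Ji et al. (2026) prove bounds of $\tilde O(K\log^2T)$ and $\Omega(K\log T)$. Their lower bound concerns conditional laws and does not apply to the joint law of the points.

Pseudo-marginal methods (Andrieu and Roberts, 2009) have been tuned under Gaussian log-likelihood noise (Doucet et al., 2015; Sherlock et al., 2015). They reject evaluated points and return dependent samples. Adaptive rejection sampling returns independent samples, but uses exact evaluations and discards some points (Achddou et al., 2019). Covert bandits also constrain a joint law, although relative to a known reference (Chang and Bloch, 2023).

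Several of our tools come from elsewhere. The link between cumulative risk and channel capacity is classical (Haussler, 1997; Yang and Barron, 1999), and our treatment of the usual regret follows it. The equivalence of density estimation and white noise (Nussbaum, 1996) suggests that regression noise can replace sampling noise. Our sampler uses Gaussian data fission (Leiner et al., 2025) and the variance penalty of Ceperley and Dewing (1999). It also writes a Bernoulli likelihood as a Gaussian mixture, as Polson et al. (2013) do for the logistic link.

## 3 PROBLEM FORMULATION

Let $p$ be a prior on $\Theta\subset\mathbb R^d$. For bounded $f$, write $p_f\propto e^fp$. The target is $p_\ell$, where $\ell$ is the unknown log-likelihood.

**Regularity assumptions:** Let $k$ be a continuous kernel with $0<k(\theta,\theta)\le1$, and let $\mathcal B$ be the ball of radius $b$ in its reproducing kernel Hilbert space $\mathcal H_k$. We know that $\ell\in\mathcal F$, where $\mathcal F$ is an **arbitrary** non-empty subset of $\mathcal B$. We assume that, for some $C_0$ and $\vartheta\in(0,1)$,

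$$\|h\|_\infty^2\le C_0r^{-\vartheta}\big(\mathbb E_p[h^2]+r\|h\|_k^2\big),\qquad h\in\mathcal H_k,\ r\in(0,1].\tag{1}$$

This is a form of the usual embedding condition (Fischer and Steinwart, 2020). It holds for the squared-exponential kernel and all Matérn kernels on a cube, whenever the prior density is bounded below (Appendix C).

**Likelihood estimates:** At step $t$, an algorithm chooses a distribution $q_t$ from its past evaluations, draws $\theta_t\sim q_t$ and observes $z_t=\ell(\theta_t)+\sigma\xi_t$. The $\xi_t$ are independent standard Gaussians, and $\sigma>0$ is known.

**Regret:** The expected regret of Oliveira et al. (2021) and the *joint regret* are

$$R_T:=\mathbb E\sum_{t\le T}\mathbb D_{\rm KL}(q_t\|p_\ell),\qquad J_T:=\mathbb D_{\rm KL}\big(\mathrm{Law}(\theta_1,\dots,\theta_T)\,\big\|\,p_\ell^{\otimes T}\big).$$

Internal randomness is allowed, since integrating it out preserves $J_T$ and cannot increase $R_T$. The chain rule and convexity give $J_T\le R_T$. We write $R_T^*$ and $J_T^*$ for the infimum over algorithms of the supremum over $\ell\in\mathcal F$.

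Joint regret transfers guarantees from independent sampling to the evaluation points. By data processing, every event $E$ satisfies

$$\mathbb P(\theta_{1:T}\in E)\le\frac{J_T+\log2}{\log(1/p_\ell^{\otimes T}(E))}.\tag{2}$$

## 4 BACKGROUND

This section introduces the two Gaussian objects that we use.

### 4.1 GAUSSIAN PROCESS MODELS

Let $\phi(\theta):=k(\cdot,\theta)$, $\Sigma_f:=\mathbb E_{p_f}[\phi\otimes\phi]$ and $\|h\|_A^2:=\langle h,Ah\rangle_k$. For an invertible positive operator $A$, put $c_A(\theta,\theta'):=\langle\phi(\theta),A^{-1}\phi(\theta')\rangle_k$. We call $Y\sim\mathcal{GP}(f,c_A)$ a *noisy copy of $f$ with precision $A$*, and always take a jointly measurable version. For $\|f\|_\infty\le b$ and $0<\lambda\le m$, Equation 1 gives

$$\sup_\theta c_{m\Sigma_f+\lambda\mathbf I}(\theta,\theta)\le C_0e^{2b}m^{\vartheta-1}\lambda^{-\vartheta}.\tag{3}$$

### 4.2 LOCAL INFORMATION GAIN

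An *observation of $\ell$ with precision $A$* is $A^{1/2}\ell$ plus white noise on $\mathcal H_k$. An evaluation at $\theta$ is equivalent to one with precision $\phi(\theta)\otimes\phi(\theta)/\sigma^2$. For a finitely supported distribution $\pi$, let $I(\pi,A)$ be the mutual information between $\ell\sim\pi$ and the observation. Let $\mathrm{Cap}(\mathcal G,A)$ be its supremum over such $\pi$ on $\mathcal G$. The local information gain is

$$\Gamma_T^\delta:=\sup_{f\in\mathcal F}\mathrm{Cap}\big(\{g\in\mathcal F:\|g-f\|_\infty\le\delta\},\ T\Sigma_f/\sigma^2\big).$$

Unlike $\gamma_T:=\sup_{\theta_{1:T}}\frac12\log\det(\mathbf I+\sum_t\phi(\theta_t)\otimes\phi(\theta_t))$, it depends on the class and on where the posterior puts its mass.

## 5 SAMPLING WITH RECYCLED NOISE

The algorithm turns each batch of evaluations into a noisy copy of a function near $\ell$. It then turns that copy into the next batch of points.

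### 5.1 FROM A NOISY COPY TO INDEPENDENT SAMPLES

Sampling repeatedly from $p_Y$ gives dependent points, because they share the noise in $Y$. Algorithm 1 instead modifies $Y$ after every accept/reject decision. Given the decisions so far, $Y$ then remains very nearly a noisy copy of $f$, with slightly less precision.

Each decision has an outcome $o=(\iota,\beta,\tau)\in\{0,1\}\times\mathbb R\times[0,\infty)$, where $\iota=1$ means acceptance and $\tau$ is the precision spent. Define

$$L_o(u):=e^{\beta u-\tau u^2/2},\qquad \tilde L_o(y):=\frac1{\sqrt{1-v\tau}}\exp\frac{\beta y-\tau y^2/2-v\beta^2/2}{1-v\tau}.$$

The measure $w$ on outcomes is supplied by Lemma 1 below.

> **Algorithm 1: Draw$(Y,A,m,\eta)$**
>
> 1. Set $\kappa:=\eta/12$, $\alpha:=\kappa/4$ and $N:=\lceil4e^{2b+1}m/\alpha\rceil$.
> 2. Draw $Y^\circ\sim\mathcal{GP}(0,c_A)$. Set $g:=Y+\sqrt{(1-\kappa)/\kappa}\,Y^\circ$, then $Y\leftarrow Y-\sqrt{\kappa/(1-\kappa)}\,Y^\circ$ and $A\leftarrow(1-\kappa)A$.
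> 3. Repeat at most $N$ times, stopping after $m$ acceptances:
>    - Draw $x\sim p$. Skip it with probability $1-\min\{1,e^{g(x)-b-1}\}$.
>    - Otherwise set $v:=c_A(x,x)$ and $y:=Y(x)-g(x)$.
>    - Draw $o$ with law proportional to $\mathbf 1\{v\tau\le\frac12\}\tilde L_o(y)w(do)$. Accept $x$ if $\iota=1$.
>    - Set $y':=(y-v\beta)/(1-v\tau)$, then $Y\leftarrow Y+(y'-y)c_A(\cdot,x)/v$ and $A\leftarrow A-\tau\phi(x)\otimes\phi(x)$.
> 4. Return the accepted points, completed to $m$ points by prior draws.

### 5.2 SHRINKAGE AND BATCHES

Fix $\eta\in(0,1/8]$ and $\omega\in[0,1)$. We use $\omega=0$ except in the critical case of Theorem 1(ii). Put $\zeta:=(1-\vartheta)/2$, $m_1:=1$ and

$$\eta_j:=\eta j^{-\omega},\quad m_{j+1}:=\lceil(1+\eta_j)m_j\rceil,\quad\lambda_j:=m_j^{-\zeta},\quad s_j:=\min\{\sigma,1-3\eta_j\},\quad a_j:=1-s_j/\sigma.$$

Let $V_j$ be the sum of $\phi(\theta_t)\otimes\phi(\theta_t)$ over batch $j$, and let $M_j:=V_j+\lambda_j\mathbf I$.

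> **Algorithm 2: Noise recycling**
>
> Set $\mu_0:=0$ and draw batch 1 from $p$. For $j=1,2,\dots$:
>
> 1. Evaluate batch $j$ and set $\tilde z_t:=(1-a_j)z_t+a_j\mu_{j-1}(\theta_t)$.
> 2. Test whether $M_j\succeq(1-\eta_j)(m_j\Sigma_{\mu_{j-1}}+\lambda_j\mathbf I)$.
> 3. If so, let $Y_j$ be $M_j^{-1}\sum_{t\in\text{batch }j}\tilde z_t\phi(\theta_t)$ plus an independent $\mathcal{GP}(0,s_j^2\lambda_jc_{M_j^2})$. Batch $j+1$ is Draw$(Y_j,M_j/s_j^2,m_{j+1},\eta_j)$.
> 4. If not, batch $j+1$ consists of $m_{j+1}$ independent draws from $p_{\mu_{j-1}}$.
> 5. Compute the surrogate $\mu_j$.

To define the surrogate, let $\ell_j^{\rm LS}$ be a least-squares fit over $\mathcal B$ to all values $z_t$ in batches $1,\dots,j$. Put

$$\mathcal S_j:=\{h\in\mathcal B:\|h-\ell_j^{\rm LS}\|_\infty\le1/j\}.$$

The *simple surrogate* is $\mu_j:=\ell_j^{\rm LS}$.

The *Bayes surrogate* uses a finitely supported prior $\pi$ on $\mathcal F$, chosen in Section B.4. For each point of batch $j$, simulate a Brownian bridge from $0$ to $z_t$ on $[0,1]$, with variance parameter $\sigma^2$. Let $\hat\ell_{j,r}$ be the posterior mean given the earlier batches and these paths up to time $r$. Put $\tilde\mu_j:=\int_0^1\hat\ell_{j,r}\,dr$, and let $\mu_j$ be its projection onto $\mathcal S_j$ in the norm $\|\cdot\|_{M_j}$.

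## 6 THEORETICAL RESULTS

Full proofs are in Appendix B. The first lemma writes a coin with success probability $\alpha e^u$ as a mixture of Gaussian likelihoods, at an average precision of barely more than one per success.

**Lemma 1.** *There are absolute constants $c,C>0$ such that, for $\kappa\in(0,1]$, $\alpha:=\kappa/4$ and $\rho:=c\kappa^4$, some finite measure $w$ satisfies, for all complex $|u|\le\rho$,*

$$\int L_o(u)\,dw=1,\qquad\int_{\iota=1}L_o(u)\,dw=\alpha e^u,\qquad\int e^{2\rho^2\tau}|L_o(u)|\,dw\le C.$$

*For real $|u|\le\rho$, it also satisfies $\int\tau L_o(u)\,dw\le(1+\kappa)\alpha e^u$.*

**Lemma 2.** *Let $\eta\in(0,1]$, and let $Y$ be a noisy copy of $f$ with precision $A$. Suppose that $\|f\|_\infty\le b$, $A\succeq(1+\eta)m\Sigma_f$ and $\sup_\theta c_A(\theta,\theta)\le\bar v\le1$. Then the total variation distance between the output of Algorithm 1 and $p_f^{\otimes m}$ is at most*

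$$\frac{Cm}\eta\exp\big(-c\eta^9\min\{m,\bar v^{-1/2}\}\big).$$

*For every input, the output has density at most $e^{Cm/\eta}$ relative to $p^{\otimes m}$. The constants depend only on $b$.*

*Proof sketch.* Each decision is exponentially close to an exact coin that leaves behind an exact noisy copy. Operator concentration shows that the precision does not run out. □

In the following theorems, $\delta_0$ and $C$ may depend on $k,p,b,\sigma,\varepsilon$, and $C$ also on $\delta$. They do not depend on $T$ or $\mathcal F$.

**Theorem 1.** *(i) For every $\varepsilon>0$ and $0<\delta\le\delta_0$,*

$$J_T^*\le\big((\sigma-1)_+^2+\varepsilon\big)\Gamma_T^\delta+C,\qquad R_T^*\le(\sigma^2+\varepsilon)\Gamma_T^\delta+C.$$

*(ii) Suppose that $\sigma<1$, or that $\sigma=1$ and $\gamma_T=O(\log^KT)$ for some $K$. Then a single algorithm has $\sup_T\sup_{\ell\in\mathcal B}J_T<\infty$.*

*Proof sketch.* The shrunken values are evaluations of $\ell+a_j(\mu_{j-1}-\ell)$ with noise level $s_j<1$. By Lemma 2, this noise costs almost nothing. What remains is a fraction $a_j^2$ of the surrogate's squared error. □

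**Theorem 2.** *For every $\varepsilon>0$, $0<\delta\le\delta_0$ and $T\ge2$,*

$$J_T^*\ge\big((\sigma-1)_+^2-\varepsilon\big)\Gamma_T^\delta-C\log T,\qquad R_T^*\ge(\sigma^2-\varepsilon)\Gamma_T^\delta-C\log T.$$

*Proof sketch.* Consider an observer who estimates $\ell$ from the points alone. True posterior samples would be correlated with this observer's error by a definite amount. The points carry no more information than the evaluations, which limits the correlation to a fraction $1/\sigma$ of that amount. The shortfall distinguishes them from true samples. □

Eliminating $\Gamma_T^\delta$ between these four inequalities proves the main result.

**Theorem 3.** *For every $\sigma>0$ and $\varepsilon>0$, there is $C$ such that, for every non-empty $\mathcal F\subset\mathcal B$ and $T\ge2$,*

$$\Big|J_T^*-(1-1/\sigma)_+^2R_T^*\Big|\le\varepsilon R_T^*+C\log T.$$

*In particular, $J_T^*/R_T^*\to(1-1/\sigma)_+^2$ whenever $R_T^*/\log T\to\infty$.*

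**Corollary 1.** *Let $\mathcal F=\mathcal B$ and $\Theta=[0,1]^d$, with a prior density bounded above and away from zero. For the squared-exponential kernel, $J_T^*$ is bounded if and only if $\sigma\le1$. For $\sigma>1$,*

$$J_T^*\sim\frac{(\sigma-1)^2}{2(d+1)!}\,\frac{(\log T)^{d+1}}{(\log\log T)^d}.$$

*For the Matérn kernel of smoothness $\nu>0$, $J_T^*$ is bounded if $\sigma<1$, is $o(T^{d/(2\nu+2d)})$ if $\sigma=1$, and has exact order $T^{d/(2\nu+2d)}$ if $\sigma>1$.*

### 6.1 CONNECTION WITH OTHER APPROACHES

**Contrast with conditional regret:** For both kernels in Corollary 1, $R_T^*$ diverges at every $\sigma>0$. An analysis through $J_T\le R_T$ therefore cannot give the optimal constant for $\sigma>1$, or the optimal order for $\sigma\le1$, whatever acquisition function it uses.

**Connection with replicated evaluations:** Averaging $r$ evaluations per point leaves $T/r$ points with noise level $\sigma/\sqrt r$. This does not change $\Gamma_T^\delta$, so the optimal coefficient becomes $(\sigma/\sqrt r-1)_+^2$. This gives the first-order trade-off between the number of samples and their joint quality. The threshold resembles the pseudo-marginal advice to keep $\sigma$ near one (Doucet et al., 2015). That advice optimises a particular Markov chain, whereas the present threshold applies to all algorithms.

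### 6.2 LIMITATIONS

The upper bounds require Gaussian noise of known variance and Equation 1, which are stronger assumptions than those of Oliveira et al. (2021). We count evaluations only. The Bayes surrogate may be expensive to compute, the additive constants may be large, and we report no experiments. The $O(\log T)$ term leaves the leading constant undetermined for parametric classes. Whether Matérn kernels admit bounded joint regret at exactly $\sigma=1$ remains open.

## 7 CONCLUSION

We determined, to first order, how well the evaluation points of an inference algorithm can imitate independent posterior samples. Their optimal divergence is the optimal cumulative regret multiplied by $(1-1/\sigma)_+^2$, for every class of log-likelihoods in the model. Non-Gaussian noise and computationally efficient versions of the algorithm are natural next questions.

## References

Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta, 2012.

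J. Achddou, J. Lam-Weil, A. Carpentier, and G. Blanchard. A minimax near-optimal algorithm for adaptive rejection sampling. *ALT*, 2019.

C. Andrieu and G. O. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. *Ann. Statist.*, 2009.

D. M. Ceperley and M. Dewing. The penalty method for random walks with uncertain energies. *J. Chem. Phys.*, 1999.

M.-C. Chang and M. R. Bloch. Covert online decision making: From sequential hypothesis testing to stochastic bandits. arXiv:2311.12176, 2023.

A. Doucet, M. K. Pitt, G. Deligiannidis, and R. Kohn. Efficient implementation of Markov chain Monte Carlo when using an unbiased likelihood estimator. *Biometrika*, 2015.

T. E. Duncan. On the calculation of mutual information. *SIAM J. Appl. Math.*, 1970.

S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. *JMLR*, 2020.

R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

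D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

M. U. Gutmann and J. Corander. Bayesian optimization for likelihood-free inference of simulator-based statistical models. *JMLR*, 2016.

D. Haussler. A general minimax result for relative entropy. *IEEE Trans. Inf. Theory*, 1997.

M. Järvenpää, M. U. Gutmann, A. Vehtari, and P. Marttinen. Parallel Gaussian process surrogate Bayesian inference with noisy likelihood evaluations. *Bayesian Anal.*, 2021.

K. Ji, Q. Zhao, H. Zhao, Q. Di, and Q. Gu. Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155, 2026.

J. Leiner, B. Duan, L. Wasserman, and A. Ramdas. Data fission: Splitting a single data point. *JASA*, 2025.

M. Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.*, 1996.

R. Oliveira, L. Ott, and F. Ramos. No-regret approximate inference via Bayesian optimisation. *UAI*, 2021.

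N. G. Polson, J. G. Scott, and J. Windle. Bayesian inference for logistic models using Pólya–Gamma latent variables. *JASA*, 2013.

M. S. Robertson. On the coefficients of a typically-real function. *Bull. Amer. Math. Soc.*, 1935.

G. Santin and R. Schaback. Approximation of eigenfunctions in kernel-based spaces. *Adv. Comput. Math.*, 2016.

C. Sherlock, A. H. Thiery, G. O. Roberts, and J. S. Rosenthal. On the efficiency of pseudo-marginal random walk Metropolis algorithms. *Ann. Statist.*, 2015.

A. Smith and A. Thakurta. Fully adaptive composition for Gaussian differential privacy. arXiv preprint, 2022.

N. Srinivas, A. Krause, S. M. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

T. Weissman. The relationship between causal and noncausal mismatched estimation in continuous-time AWGN channels. *IEEE Trans. Inf. Theory*, 2010.

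H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations II. *Arch. Ration. Mech. Anal.*, 1964.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

H. Zhao, C. Ye, W. Xiong, Q. Gu, and T. Zhang. Logarithmic regret for online KL-regularized reinforcement learning. *ICML*, 2025.

# APPENDIX

Appendix A collects standard facts, Appendix B proves the lemmas and theorems, and Appendix C treats specific kernels. We write $\pm X\preceq U$ for $-U\preceq X\preceq U$.

## A FURTHER BACKGROUND

**Exponential tilts:** The ratio $dp_{f+h}/dp_f$ lies between $e^{-2\|h\|_\infty}$ and $e^{2\|h\|_\infty}$. The same comparison therefore holds for variances and for $\Sigma_{f+h}$ and $\Sigma_f$. The function $\Psi(r):=\log\mathbb E_{p_f}e^{rh}$ has $\Psi'(r)=\mathbb E_{p_{f+rh}}h$ and $\Psi''(r)=\mathrm{Var}_{p_{f+rh}}h$. Hence

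$$\mathbb D_{\rm KL}(p_{f+h}\|p_f)=\int_0^1r\Psi''(r)\,dr\le\tfrac12e^{2\|h\|_\infty}\|h\|_{\Sigma_f}^2.\tag{4}$$

**Gaussian observations:** Let $\ell\in\mathcal B$, and let $\pi$ be finitely supported on $\mathcal B$. For an observation with precision $A$, let $D(\ell,\pi,A)$ be the KL divergence of its law under $\ell$ from its law under the mixture $\pi$. Thus $I(\pi,A)=\mathbb E_{\ell\sim\pi}D(\ell,\pi,A)$.

**(G1)** Suppose that a bounded number of observations have adaptively chosen precisions whose sum is a deterministic $A$. Then their total divergence and information equal $D(\ell,\pi,A)$ and $I(\pi,A)$. In particular, both quantities increase with $A$.

Indeed, the likelihood ratio of $h$ against $0$ is $\exp(S(h)-\|h\|_A^2/2)$, with $S$ linear. It has mean one for every $h$, so the sufficient statistic $S$ is centred Gaussian with covariance $A$ under $0$. This is the same experiment as a single observation. Smith and Thakurta (2022) use a scalar version.

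**(G2)** Reveal the observation as a Brownian motion with drift over $r\in[0,1]$, and let $\hat\ell_r$ be the running posterior mean. Then $D(\ell,\pi,A)=\frac12\int_0^1\mathbb E_\ell\|\hat\ell_r-\ell\|_A^2\,dr$ (Duncan, 1970; Weissman, 2010). With the chain rule, this gives $D(\ell,\pi,A+\lambda\mathbf I)\le D(\ell,\pi,A)+2\lambda b^2$.

**(G3)** Concavity in the signal-to-noise ratio (Guo et al., 2005) gives $I(\pi,rA)\le rI(\pi,A)$ for $r\ge1$. Mutual information is also at most the mean divergence from any fixed law. Using the law under a fixed $h$, or under the Gaussian prior $\mathcal N(0,\mathbf I/\lambda)$ when $A$ has finite trace, gives

$$I(\pi,A)\le\tfrac12\mathbb E_\pi\|\ell-h\|_A^2,\qquad I(\pi,A)\le\tfrac12\log\det(\mathbf I+A/\lambda)+\tfrac12\lambda b^2.$$

**(G4)** If $A$ has finite trace and $\mathcal G\subset\mathcal B$, some finitely supported $\pi$ on $\mathcal G$ has $\sup_{\ell\in\mathcal G}D(\ell,\pi,A)\le\mathrm{Cap}(\mathcal G,A)+1$.

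For a finite set, this holds without the $1$ by the optimality conditions for capacity (Gallager, 1968). In general, use a fine finite net in $\|\cdot\|_A$. With $W$ denoting white noise,

$$D(\ell,\pi,A)=-\mathbb E\log\int e^{W(A^{1/2}h)-\|h-\ell\|_A^2/2}\,\pi(dh),$$

which is Lipschitz in $\ell$ for $\|\cdot\|_A$, uniformly in $\pi$.

## B PROOFS

### B.1 AUXILIARY RESULTS

**Lemma 3.** *Let $\psi_1,\dots,\psi_n$ be i.i.d. in $\mathcal H_k$, with $\|\psi_i\|_k^2\le L$ and $S:=n\mathbb E[\psi_1\otimes\psi_1]\preceq\mathbf I$. For $t\in(0,1]$,*

$$\mathbb P\Big(\big\|\textstyle\sum_i\psi_i\otimes\psi_i-S\big\|>t\Big)\le16n\,e^{-t^2/(5L)}.$$

*Proof.* Tropp (2015, Theorem 7.7.1) considers independent centred Hermitian summands of norm at most $L$ and total variance at most $U$. For $t\ge\|U\|^{1/2}+L/3$, each tail is at most

$$4\,\frac{\mathrm{tr}\,U}{\|U\|}\exp\Big(-\frac{t^2/2}{\|U\|+Lt/3}\Big).$$

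Take $U:=L(S+e\otimes e)$ for a unit vector $e$. Then $L\le\|U\|\le2L$ and $\mathrm{tr}\,U/\|U\|\le nL+1$. The claim is trivial unless $t^2\ge13L$, in which case the theorem applies. Finite-dimensional projections extend the bound to $\mathcal H_k$. □

Let $V$ be the sum of $\phi\otimes\phi$ over $m$ independent draws from $p_f$, where $\|f\|_\infty\le b$. For $0<\lambda\le m$, Lemma 3 and Equation 3 give

$$\pm(V-m\Sigma_f)\preceq t(m\Sigma_f+\lambda\mathbf I)\quad\text{with probability at least }1-16m\,e^{-ct^2m^{1-\vartheta}\lambda^\vartheta}.\tag{5}$$

**Lemma 4.** *If $dP/dQ\le e^K$, $e^{-K}\le dP'/dQ\le e^K$ and $\mathrm{TV}(P,P')\le\Delta$, then $\mathbb D_{\rm KL}(P\|Q)\le\mathbb D_{\rm KL}(P'\|Q)+(4K+1)\Delta$.*

*Proof.* For the two densities $x,x'$, we have

$$x\log x-x'\log x'=x\log(x/x')+(x-x')\log x'\le(2K+1)(x-x')_++K|x-x'|.$$

Integrate with respect to $Q$. □

### B.2 PROOF OF LEMMA 1

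Let $\beta_0:=-\alpha/(1-\alpha)$, $\tau_0:=\alpha/(1-\alpha)^2$ and $L_0(u):=e^{\beta_0u-\tau_0u^2/2}$. The entire function $1-\alpha e^u-(1-\alpha)L_0(u)$ vanishes at zero together with its first two derivatives. For $r:=4\rho$, put

$$F(u):=1-\alpha e^u-(1-\alpha-r^{5/2})L_0(u)=\sum_{n\ge0}F_nu^n.$$

Then $F_0=r^{5/2}$. Cauchy's estimates give $\sum_{n\ge1}(n+1)|F_n|r^n\le Cr^3\le F_0$, once $c$ is small enough.

Let $U_n$ be the Chebyshev polynomials of the second kind. They are orthonormal for the semicircle law $\varsigma$ on $[-1,1]$ and satisfy $|U_n|\le n+1$ and $\sum_nU_n(x)z^n=(1-2xz+z^2)^{-1}$. Thus $P(x):=\sum_nF_nr^nU_n(x)$ lies in $[0,2F_0]$. For complex $|u|\le r/4$,

$$F(u)=\int\frac{P(x)\,\varsigma(dx)}{1-2xu/r+u^2/r^2}=\int\!\!\int_0^\infty e^{2txu/r-tu^2/r^2}\,e^{-t}dt\,P(x)\varsigma(dx).\tag{6}$$

The first equality is a representation of the type used by Robertson (1935). Define $w$ as the sum of three measures:

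- mass $\alpha$ at $(1,1,0)$;
- mass $1-\alpha-r^{5/2}$ at $(0,\beta_0,\tau_0)$;
- the image of $e^{-t}dt\,P(x)\varsigma(dx)$ under $(t,x)\mapsto(0,2tx/r,2t/r^2)$.

Equation 6 gives the two identities. On the third component, $|L_o(u)|\le e^{9t/16}$ and $2\rho^2\tau=t/4$, which gives the exponential moment. For real $u$, this component has $L_o(u)\le e^{t/2}$. Therefore

$$\int\tau L_o(u)\,dw\le\frac{\alpha e^\rho}{1-\alpha}+16\sqrt r\le(1+\kappa)\alpha e^{-\rho}.$$

The last step holds for small $c$, since $(1-\alpha)^{-1}\le1+\kappa/3$ and $\sqrt r=8\sqrt c\,\kappa\alpha$. □

### B.3 PROOF OF LEMMA 2

**One decision.** Suppose that $y\sim\mathcal N(u,v)$ with $|u|\le\rho/4$. Define the *ideal law* of $(o,y')$ by

$$o\sim L_o(u)w(do),\qquad y'\mid o\sim\mathcal N\big(u,v/(1-v\tau)\big)\ \text{ whenever }v\tau<1.$$

We claim that the pair produced by Algorithm 1 is within $Ce^{-\rho^2/(32v)}$ of this law in total variation. Completing the square gives

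$$\mathcal N(y;u,v)\,\tilde L_o(y)=L_o(u)\,\mathcal N\big(y;(1-v\tau)u+v\beta,\ v(1-v\tau)\big).$$

Before normalisation, the algorithm thus produces exactly the ideal law restricted to $v\tau\le1/2$. Its normaliser $Z(y)$ is positive and finite, so the two laws share mass at least $\mathbb E\min\{1,Z(y)\}$.

A Gaussian integral shows that $\tilde L_o(y)=\mathbb E\,L_o(y+i\sqrt v\xi)$ for $\xi\sim\mathcal N(0,1)$. Hence

$$Z(y)=\mathbb E\,H(y+i\sqrt v\xi),\qquad H(z):=\int_{v\tau\le1/2}L_o(z)\,dw.$$

Let $|y|\le\rho/2$. If $\sqrt v|\xi|\le\rho/2$, Lemma 1 gives $|H-1|\le Ce^{-\rho^2/v}$. In all cases $|H|\le e^{\xi^2/4}$, because $|L_o(y+i\sqrt v\xi)|=L_o(y)e^{v\tau\xi^2/2}$. It follows that $|Z(y)-1|\le Ce^{-\rho^2/(16v)}$. Since $\mathbb P(|y|>\rho/2)\le2e^{-\rho^2/(32v)}$, the claim follows.

If $Y$ is a noisy copy of $f$, then $Y-c_A(\cdot,x)Y(x)/v$ is independent of $Y(x)$. Under the ideal law and given $o$, the updated $Y$ is therefore Gaussian with mean $f$ and covariance

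$$c_A+\frac\tau{1-v\tau}\,c_A(\cdot,x)\,c_A(x,\cdot).$$

By the Sherman–Morrison formula, it is a noisy copy with precision $A-\tau\phi(x)\otimes\phi(x)$.

**The ideal run.** From now on, $A$ is the initial precision. We may assume $m\ge1/\kappa$, as the bound is otherwise trivial. After line 2, $g$ and $Y$ are independent noisy copies of $f$ with precisions $\kappa A$ and $(1-\kappa)A$.

Let $\bar g$ be $g$ clipped to $[f-\rho/4,f+\rho/4]$. Consider an unending run that uses $\bar g$ for skipping and draws $o$ from $L_o(f(x)-\bar g(x))w(do)$. Put $\tau=0$ for skipped proposals. Given $g$, its steps are i.i.d., and a proposal $x$ is accepted with probability $\alpha e^{f(x)-b-1}$. The accepted points are therefore i.i.d. from $p_f$.

Let $\chi\ge\alpha e^{-2b-1}$ be the overall acceptance probability, and let $n:=\lceil(1+\kappa)m/\chi\rceil\le N$. Three things can go wrong in the first $n$ steps.

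1. Fewer than $m$ points are accepted. This has probability at most $e^{-\kappa^2m/4}$.
2. Some proposal has $g(x_i)\ne\bar g(x_i)$. This has probability at most $2ne^{-\kappa\rho^2/(32\bar v)}$.
3. The spent precision $B:=\sum_{i\le n}\tau_i\phi(x_i)\otimes\phi(x_i)$ violates $B\preceq(1-2\kappa)A$.

For the third event, Lemma 1 gives

$$\mathbb E[B\mid g]\preceq n(1+\kappa)\chi\Sigma_f\preceq(1+\kappa)(1+2\kappa)m\Sigma_f\preceq(1-3\kappa)A.$$

It also gives $\mathbb P(\tau_i>\bar v^{-1/2})\le Ce^{-2\rho^2/\sqrt{\bar v}}$. Given $g$, apply Lemma 3 to $\psi_i:=\min\{\tau_i,\bar v^{-1/2}\}^{1/2}A^{-1/2}\phi(x_i)$, with $L=\sqrt{\bar v}$ and $t=\kappa$. The third event then has probability at most $Cne^{-c\kappa^8/\sqrt{\bar v}}$.

**Comparison.** Until the second or third event occurs, the remaining precision is at least $\kappa A$, so every decision has $v\le\bar v/\kappa$. Attach to the ideal run a process $Y$ which, given $g$ and the outcomes so far, is a noisy copy with the remaining precision. By the first part, applying a real step in place of an ideal one changes the joint law by at most $Ce^{-\kappa\rho^2/(32\bar v)}$. Telescoping over $n$ steps and adding the three failure probabilities proves the total variation bound.

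Finally, the output is always an ordered subsequence of $N+m$ independent prior draws. Its density is therefore at most $\binom{N+m}m\le e^{Cm/\eta}$. □

### B.4 PROOF OF THEOREM 1

Call a sequence *negligible* if it is $O(m_j^{-q})$ for every $q$, uniformly in $\ell\in\mathcal B$ and in $\pi$. Call a sequence of events *rare* if their probabilities are negligible. We have $m_j\ge j$ and $\log m_j\asymp j^{1-\omega}$. Thus powers of $j$ are $m_j^{o(1)}$, negative powers of $m_j$ are summable, and $1/j=o(\eta_j)$. Steps 1–3 apply to either surrogate.

**Step 1: the surrogates are consistent.** If test $j-1$ passes, then $M_{j-1}\succeq cm_{j-1}\Sigma_0$. If it fails, batch $j$ is conditionally i.i.d. from $p_{\mu_{j-2}}$, and Equation 5 gives $M_j\succeq cm_j\Sigma_0$ outside a rare event.

Let $h:=\ell_j^{\rm LS}-\ell$, and let $S_j:=\sum_t\xi_t\phi(\theta_t)$, summed over the first $j$ batches. Optimality of least squares over a convex set gives

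$$\|h\|_{V_1+\dots+V_j}^2\le\sigma\langle S_j,h\rangle_k\le2b\sigma\|S_j\|_k.\tag{7}$$

Burkholder's inequality gives $\mathbb E\|S_j\|_k^q\le C_q(jm_j)^{q/2}$, so $\|S_j\|_k>m_j^{3/4}$ is rare. Outside rare events, we obtain $\mathbb E_p[h^2]\le Cm_j^{-1/4}$. Equation 1 with $r=m_j^{-1/4}$ then gives $\|h\|_\infty\le1/j$ for large $j$. Hence $\ell\notin\mathcal S_j$ is rare. When $\ell\in\mathcal S_j$, we have $\|\mu_j-\ell\|_\infty\le2/j$.

**Step 2: the law of a batch.** Let $\mathfrak F_j$ contain the whole history up to the points of batch $j$, but not their values. Put

$$\ell_j:=(1-a_j)\ell+a_j\mu_{j-1},\qquad f_j:=M_j^{-1}V_j\ell_j.$$

Both lie in $\mathcal B$. Given $\mathfrak F_j$, the $\tilde z_t$ are independent $\mathcal N(\ell_j(\theta_t),s_j^2)$ variables. Thus $Y_j$ is a noisy copy of $f_j$ with precision $M_j/s_j^2$. Moreover,

$$\|f_j-\ell_j\|_{M_j}^2=\lambda_j^2\|\ell_j\|_{M_j^{-1}}^2\le\lambda_jb^2.\tag{8}$$

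Suppose that $\ell\in\mathcal S_{j-1}$ and test $j$ passes. Equation 3 gives $c_{M_j}(\theta,\theta)\le Cm_j^{-\zeta}$, so Equation 8 yields $\|f_j-\ell\|_\infty\le C/j$. Since $s_j^2(1+\eta_j)^3\le1-\eta_j$, for large $j$ we have

$$M_j/s_j^2\succeq(1+\eta_j)^3e^{-C/j}m_j\Sigma_{f_j}\succeq(1+\eta_j)m_{j+1}\Sigma_{f_j}.$$

By Lemma 2, the law of batch $j+1$ given $\mathfrak F_j$ is then at negligible distance from $p_{f_j}^{\otimes m_{j+1}}$. If the test fails, this law is $p_{\mu_{j-1}}^{\otimes m_{j+1}}$. In both cases the tilt is within $C/j$ of $\ell$. Equation 5 with $t=1/j$ therefore shows, after shifting the index, that outside rare events

$$\pm(V_j-m_j\Sigma_\ell)\preceq(C/j)(m_j\Sigma_\ell+\lambda_j\mathbf I).\tag{9}$$

Together with Step 1, this shows that failure of test $j$ is rare.

**Step 3: reduction to estimation error.** Let $n$ be the number of complete batches among the first $T$ points, and put $E_j:=m_j\mathbb E\|\mu_j-\ell\|_{\Sigma_\ell}^2$. The chain rule and convexity give

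$$J_T\le C+\sum_{j\le n}\mathbb E\,\mathbb D_{\rm KL}\big(\mathrm{Law}(\text{batch }j+1\mid\mathfrak F_j)\,\big\|\,p_\ell^{\otimes m_{j+1}}\big).$$

Each divergence is at most $Cm_{j+1}/\eta_j$ by the density bound, so rare events and small $j$ contribute $O(1)$. Otherwise, Lemma 4 bounds it by $m_{j+1}\mathbb D_{\rm KL}(p_{f_j}\|p_\ell)$ plus a negligible term. By Equation 8 and the test,

$$\|f_j-\ell\|_{\Sigma_\ell}^2\le(1+\eta)a_j^2\|\mu_{j-1}-\ell\|_{\Sigma_\ell}^2+C\lambda_j/m_j.$$

Using Equation 4 and $\sum_j\lambda_j<\infty$, we obtain

$$J_T\le\tfrac12(1+\eta)^4\sum_{j\le n}a_{j+1}^2E_j+C.\tag{10}$$

Consider also the variant of Algorithm 2 that always takes line 4. Step 1 and Equation 9 remain valid for it, and Equation 4 gives

$$R_T\le\tfrac12(1+\eta)^4\sum_{j\le n}E_j+C.\tag{11}$$

**Step 4: proof of (i).** Take $\omega=0$ and the Bayes surrogate. The following argument applies to both variants.

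Since $\Sigma_0$ has finite trace, Equation 1 makes $\mathcal B$ totally bounded in supremum norm. Choose a $\delta$-net of $\mathcal F$, inside $\mathcal F$, whose size is bounded independently of $\mathcal F$. For each net point $f$, take the prior from (G4) for its $\delta$-neighbourhood and the precision $(1+\eta)e^{2\delta}T\Sigma_f/\sigma^2$. Let $\pi$ be the average of these priors. Averaging increases $D$ by at most the logarithm of the net's size.

Put $A^*:=((1+\eta)T\Sigma_\ell+\mathbf I)/\sigma^2$. For $\ell\in\mathcal F$, facts (G1)–(G4) give

$$D(\ell,\pi,A^*)\le(1+\eta)e^{2\delta}\Gamma_T^\delta+C.$$

Next, $\sum_{j\le n}V_j\preceq\sigma^2A^*$ with probability $1-O(1/T)$. Indeed, the batches with $m_j\le T^\zeta$ contain $O(T^\zeta)$ points. By Equation 3, each of these points has $\phi\otimes\phi\preceq CT^{-2\zeta}(T\Sigma_\ell+\mathbf I)$. The remaining batches have $j\ge c\log T$, and they all satisfy Equation 9 with probability $1-O(1/T)$.

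Stop the experiment before evaluating the first batch that violates this operator bound, or after batch $n$. Then add an observation that brings the total precision to $A^*$. By (G1), the total divergence is $D(\ell,\pi,A^*)$. By (G2) and Jensen's inequality, batch $j$ contributes at least the expectation of $\|\tilde\mu_j-\ell\|_{V_j}^2/(2\sigma^2)$ on the event that it is evaluated. The omitted batches have total squared error at most $4b^2T$, on an event of probability $O(1/T)$. Therefore

$$\sum_{j\le n}\mathbb E\|\tilde\mu_j-\ell\|_{V_j}^2\le2\sigma^2D(\ell,\pi,A^*)+C.$$

Outside rare events, $\ell\in\mathcal S_j$ and Equation 9 holds. Projection onto the convex set $\mathcal S_j$ then gives, for large $j$,

$$m_j\|\mu_j-\ell\|_{\Sigma_\ell}^2\le(1+\eta)\|\mu_j-\ell\|_{M_j}^2\le(1+\eta)\big(\|\tilde\mu_j-\ell\|_{V_j}^2+4b^2\lambda_j\big).$$

Hence $\sum_{j\le n}E_j\le2\sigma^2(1+\eta)^2e^{2\delta}\Gamma_T^\delta+C$. Substitute this into Equations 10 and 11, and note that $a_j\sigma=(\sigma-1+3\eta)_+$. Taking $\eta$ and $\delta$ small proves (i).

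**Step 5: proof of (ii).** Use the simple surrogate, which does not depend on the horizon. If $\sigma<1$, choose $\eta\le(1-\sigma)/3$. Then $a_j=0$, and Equation 10 is bounded.

Now let $\sigma=1$, so that $a_j=3\eta j^{-\omega}$. Put $G_j:=\mathbf I+V_1+\dots+V_j$. The self-normalised inequality (Abbasi-Yadkori, 2012) states that $\|S_j\|_{G_j^{-1}}^2\le\log\det G_j+2x$ with probability at least $1-e^{-x}$. Equation 7 implies $\|\mu_j-\ell\|_{G_j}^2\le\|S_j\|_{G_j^{-1}}^2+8b^2$. With Equation 9, this gives

$$E_j\le C(1+\gamma_{jm_j})\le Cj^{K(1-\omega)}.$$

The series in Equation 10 converges for $(K+1)/(K+2)<\omega<1$. □

### B.5 PROOF OF THEOREM 2

Let $\delta\le1/4$. Constants in $O(\delta)$ depend only on $b$ and $\sigma$. We first treat $J_T^*$, for which we may assume $\sigma>1$.

Fix $f\in\mathcal F$ and put $A_0:=T\Sigma_f/\sigma^2$. Split $\{g\in\mathcal F:\|g-f\|_\infty\le\delta\}$ into at most $\sqrt T+1$ cells, on each of which $\mathbb E_{p_f}g$ varies by at most $T^{-1/2}$. The cell's label carries $O(\log T)$ information. It therefore suffices to prove the bounds, with error $C$, for $\Gamma:=\mathrm{Cap}(\mathcal G,A_0)$, where $\mathcal G$ is any one cell.

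By (G3) with $\lambda=\sqrt T$, we have $\Gamma\le C\sqrt T$, so we may take $T$ large. Draw $\ell$ from a finitely supported $\pi$ on $\mathcal G$ with $I(\pi,A_0)\ge\Gamma-1$. Run any algorithm, and let $\bar J$ be its joint regret averaged over $\pi$. We may assume $\bar J\le\sigma^2\Gamma$, since otherwise we are done.

Let $\mathcal I$ be the mutual information between $\ell$ and the full record $(\theta_t,z_t)_{t\le T}$. Define $\hat\ell_t:=\mathbb E[\ell\mid\theta_{1:t-1}]$, $h_t:=\ell-\hat\ell_t$ and

$$X:=\sum_t\mathbb E\,h_t(\theta_t),\qquad Q:=\sum_t\mathbb E\,h_t(\theta_t)^2,\qquad\bar Q:=\sum_t\mathbb E\|h_t\|_{\Sigma_f}^2.$$

Here $\|h_t\|_\infty\le2\delta$ and $|\mathbb E_{p_f}h_t|\le T^{-1/2}$. For bounded functions $g_t$ determined by $(\ell,\theta_{1:t-1})$, the chain rule and the Donsker–Varadhan inequality give

$$\bar J\ge\sum_t\mathbb E\big[g_t(\theta_t)-\log\mathbb E_{p_\ell}e^{g_t}\big].\tag{12}$$

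**Step 1: the information is limited by the observer's error.** Given the earlier record, $\theta_t$ is independent of $\ell$. Comparing the law of $z_t$ with $\mathcal N(\hat\ell_t(\theta_t),\sigma^2)$ gives the first inequality below. Equation 12 with $g_t=h_t^2/\delta\le4\delta$ gives the second:

$$\mathcal I\le\frac Q{2\sigma^2},\qquad Q\le e^{6\delta}\bar Q+\delta\bar J.\tag{13}$$

**Step 2: the observer's error is large.** Put $\lambda:=\delta(\Gamma+1)$, $U:=5\delta T\Sigma_f+\lambda\mathbf I$ and $V:=\sum_{t\le T}\phi(\theta_t)\otimes\phi(\theta_t)$. Let $E$ be the event that $\pm(V-T\Sigma_f)\preceq U$ fails. Equation 5 with $t=\delta$, together with $\Gamma\le C\sqrt T$, gives

$$p_\ell^{\otimes T}(E)\le16T\exp\big(-c_\delta T^\zeta(\Gamma+1)\big).$$

By Equation 2, $\mathbb P(E)\le\delta$ for large $T$.

Put $A_1:=A_0+U/\sigma^2$. Stop the algorithm before any evaluation after which its total precision would no longer be at most $A_1$. Then add an observation that brings the total to $A_1$. By (G1), the total information is $I(\pi,A_1)\ge\Gamma-1$. The stopped record contributes at most $\mathcal I$, and it determines whether $E$ occurs.

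On $E$, the added observation contributes at most $\mathrm{Cap}(\mathcal G,A_1)\le(1+5\delta)\Gamma+2b^2\lambda/\sigma^2$, by (G2) and (G3). Off $E$, the record is complete and the added precision is at most $2U/\sigma^2$. Apply (G3) conditionally, with $h=T^{-1}\sum_t\hat\ell_t$. By Jensen's inequality, the expected contribution is at most $(5\delta\bar Q+4b^2\lambda)/\sigma^2$.

Altogether, $\Gamma-1\le\mathcal I+O(\delta)(\bar Q+\Gamma+1)$. Equation 13 and $\bar J\le\sigma^2\Gamma$ now give

$$\bar Q\ge(2\sigma^2-O(\delta))\Gamma-C.\tag{14}$$

**Step 3: the points are only weakly correlated with this error.** For fixed $\theta_{1:t}$, the measure $(1+h_t(\theta_t)/\sigma)\,\pi(d\ell\mid\theta_{1:t-1})$ is a probability distribution. Its KL divergence from the true posterior, taken under the latter, is non-negative. Hence

$$I(\ell;\theta_t\mid\theta_{1:t-1})\ge\mathbb E\log\big(1+h_t(\theta_t)/\sigma\big).$$

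For $|x|\le2\delta$, we have $\log(1+x)\ge x-(1+4\delta)x^2/2$. Summing over $t$ yields

$$\frac X\sigma-\frac{(1+4\delta)Q}{2\sigma^2}\le I(\ell;\theta_{1:T})\le\mathcal I\le\frac Q{2\sigma^2}.$$

Thus

$$X\le(1+2\delta)Q/\sigma.\tag{15}$$

**Step 4: true samples would be more strongly correlated.** Every function on the segment from $\hat\ell_t$ to $\ell$ is within $\delta$ of $f$. The tilt identities in Appendix A therefore give, for $a\in[0,1]$,

$$\log\mathbb E_{p_\ell}e^{-ah_t}\le-a\,\mathbb E_{p_\ell}h_t+\tfrac12a^2e^{2\delta}\|h_t\|_{\Sigma_f}^2,$$

$$\mathbb E_{p_\ell}h_t\ge\mathbb E_{p_{\hat\ell_t}}h_t+e^{-2\delta}\big(\|h_t\|_{\Sigma_f}^2-1/T\big).$$

The term $\mathbb E_{p_{\hat\ell_t}}h_t$ has mean zero given $\theta_{1:t-1}$. Equation 12 with $g_t=-ah_t$ gives

$$\bar J\ge\big(ae^{-2\delta}-\tfrac12a^2e^{2\delta}\big)\bar Q-aX-1.\tag{16}$$

Choose $a=1-1/\sigma$, so that $a-a^2/2-a/\sigma=a^2/2$. Equations 13, 15 and 16 yield

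$$(1+O(\delta))\bar J\ge\big(a^2/2-O(\delta)\big)\bar Q-1.$$

With Equation 14, this gives $\bar J\ge((\sigma-1)^2-O(\delta))\Gamma-C$, as required.

**The bound on $R_T^*$.** Now let $\sigma>0$ be arbitrary. Let $\bar R\ge\bar J$ be the average of $R_T$, and assume $\bar R\le\sigma^2\Gamma$. Redefine $\hat\ell_t$ as the posterior mean given the full record before step $t$. Equation 12 holds with $\bar R$ for functions $g_t$ determined by $\ell$ and that record. Steps 1 and 2 and Equation 16 therefore hold with $\bar R$ in place of $\bar J$.

Now $X=0$, because $\theta_t$ is conditionally independent of $\ell$. Taking $a=1$ in Equation 16 and using Equation 14 gives $\bar R\ge(\sigma^2-O(\delta))\Gamma-C$. □

## C JOINT REGRET FOR SPECIFIC KERNELS

Here we prove Corollary 1.

**The embedding condition:** Both kernels satisfy $\|\phi(\theta)-\phi(\theta')\|_k\le C\|\theta-\theta'\|^u$ for some $u>0$. Averaging over a ball of radius $t\le1$ around $\theta$ gives

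$$h(\theta)^2\le Ct^{-d}\big(\mathbb E_p[h^2]+t^{d+2u}\|h\|_k^2\big).$$

This is Equation 1 with $\vartheta=d/(d+2u)$.

**The information gain:** Let $e_1\ge e_2\ge\cdots$ be the eigenvalues of $\Sigma_0$, and let $\delta\le b$. For every integer $n\ge1$ and every $\lambda>0$,

$$\frac12\sum_{i\le n}\log\Big(1+\frac{c\,\delta^2Te_i}{\sigma^2n}\Big)-1\ \le\ \Gamma_T^\delta\ \le\ \frac12\sum_i\log\Big(1+\frac{e^{2b}Te_i}{\sigma^2\lambda}\Big)+\frac{\lambda b^2}2.\tag{17}$$

The upper bound is (G3). For the lower bound, take $f=0$ and give the first $n$ eigenvectors independent coefficients, uniform on $[-\delta/\sqrt n,\delta/\sqrt n]$. The entropy power inequality bounds the mutual information below by the displayed sum. By (G4), this information is at most the capacity plus one.

**Matérn kernels:** Here $e_i\asymp i^{-(2\nu+d)/d}$ (Santin and Schaback, 2016). Taking $n\asymp\lambda\asymp T^{d/(2\nu+2d)}$ in Equation 17 gives $\Gamma_T^\delta\asymp T^{d/(2\nu+2d)}$. The upper constant does not depend on $\delta$. Theorems 1 and 2 give the three cases.

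**The squared-exponential kernel:** On an interval, $-\log e_i\sim i\log i$ (Widom, 1964). On the cube, the eigenvalues are products of one-dimensional ones, up to bounded factors from the prior. The number of eigenvalues above $e^{-L}$ is therefore asymptotic to $(L/\log L)^d/d!$.

Take $\lambda=1$ and $n=\lceil\log^dT\rceil$ in Equation 17, and integrate this count. For every fixed $\delta$, both sides give

$$\Gamma_T^\delta\sim\frac{(\log T)^{d+1}}{2(d+1)!\,(\log\log T)^d}.$$

Theorems 1(i) and 2 give the asymptotics for $\sigma>1$. Since $\gamma_T=O(\log^{d+1}T)$ (Srinivas et al., 2010), Theorem 1(ii) gives boundedness for $\sigma\le1$. □
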